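# A Short Convergence Proof for Byzantine-Robust Learning with Sparsified Heavy-Ball Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

RoSDHB, an algorithm of Gupta, Honsell, Xu, Gupta and Neglia, combines a shared random sparsification mask, heavy-ball momentum and robust aggregation. Its convergence under smoothness and $(G,B)$-gradient dissimilarity was proved using five lemmas and a three-term Lyapunov function. We give a complete proof in about a page. It applies the smoothness inequality at an iterate shifted by the honest workers' mean momentum, and bounds both resulting errors with one elementary lemma on moving averages. The assumptions are unchanged and the conclusion is stronger: the constant $23200$ in the learning rate becomes $24$, and the constants $45$ and $216$ in the error bound both become $4$. With other parameter choices, the same argument covers every $\kappa B^2<1$, where $\kappa$ is the robustness coefficient of the aggregator.

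## 1 Introduction

A server that trains a model with many workers faces two obstacles. Some workers may be *Byzantine* and send arbitrary messages, and bandwidth may be too scarce to carry full gradients. Robust aggregation addresses the first obstacle and compression the second. The two remedies interact badly, because compression can spread the honest messages apart, and the error of a robust aggregator grows with that spread.

Gupta et al. (2025) handle both with Robust Sparsified Distributed Heavy-Ball (RoSDHB). All workers transmit the same random coordinates, and the server aggregates one moving average per worker. The resulting guarantee is comparable to that of Byz-DASHA-PAGE (Rammal et al., 2024) and needs no assumption on Hessian variance. Its proof belongs to a line of work that treats momentum as an estimator of the current gradient (Karimireddy et al., 2021; Farhadkhani et al., 2022; Allouah et al., 2023a). The estimation error depends on the previous step, which depends on the aggregation error, which depends on the spread of the momenta. Most of the effort goes into balancing these coupled quantities.

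We show that the estimation error need not be bounded at all. After a shift by a multiple of the mean honest momentum, the model moves by a sparsified gradient plus the aggregation error. It remains to bound the size of the shift and the size of the aggregation error. Both are controlled by moving averages of sparsified vectors, so a single estimate serves for both.

Shifting the iterate is a classical device for heavy-ball methods (Ghadimi et al., 2015; Yang et al., 2016; Yu et al., 2019). Our contribution is to apply it to RoSDHB with the *honest mean momentum* in place of the step actually taken.

**This yields three results:** (i) a self-contained proof of the main theorem of Gupta et al. with one lemma and no Lyapunov weights to choose; (ii) smaller constants, over a range of learning rates more than $900$ times larger; and (iii) a guarantee for all $\kappa B^2<1$, with an error floor arbitrarily close to $\kappa G^2/(1-\kappa B^2)$.

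Section 2 fixes the setting and reviews related analyses. Section 3 recalls the algorithm, states the results and compares the two proofs. Section 4 concludes, and Appendix A contains the full proofs.

## 2 Problem Setting & Background

Throughout, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^d$.

**Distributed learning.** A server communicates with $n$ workers. A fixed set $\mathcal H$ of $n-f$ of them, unknown to the server, is honest. Each $i\in\mathcal H$ has a differentiable loss $\mathcal L_i:\mathbb R^d\to\mathbb R$. The server seeks an approximately stationary point of the possibly nonconvex function
$$\mathcal L_{\mathcal H}:=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\mathcal L_i ,$$
whose infimum $\mathcal L^*_{\mathcal H}$ is finite. For an initial model $\theta^0$, we write $\Delta:=\mathcal L_{\mathcal H}(\theta^0)-\mathcal L_{\mathcal H}^*$.

**Communication compression.** Fix $1\le k\le d$ and put $\alpha:=d/k$. In round $t$, a vector $\mathsf{mask}^t\in\{0,1\}^d$ with exactly $k$ ones is drawn uniformly and independently of the past. It defines the linear map
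$$Q^tx:=\alpha\,(x\odot\mathsf{mask}^t),$$
where $\odot$ is the coordinatewise product. Let $\mathbb E_t$ denote expectation conditional on everything that precedes this draw. Each coordinate is kept with probability $1/\alpha$, so every $x$ determined before the draw satisfies
$$\mathbb E_t\,Q^tx=x,\qquad \mathbb E_t\|Q^tx\|^2=\alpha\|x\|^2,\qquad \mathbb E_t\|Q^tx-x\|^2=(\alpha-1)\|x\|^2. \tag{1}$$

**Byzantine-robustness.** The other $f$ workers may collude. Their messages may depend on the whole history, including the current mask and the current honest messages. The honest losses satisfy the two assumptions made by Gupta et al.

**Assumption 1 (Smoothness).** For some $L>0$ and all $\theta,\theta'\in\mathbb R^d$,
$$\|\nabla\mathcal L_{\mathcal H}(\theta)-\nabla\mathcal L_{\mathcal H}(\theta')\|\le L\|\theta-\theta'\|.$$

**Assumption 2 ($(G,B)$-gradient dissimilarity).** For some $G,B\ge0$ and all $\theta\in\mathbb R^d$,
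$$\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le G^2+B^2\|\nabla\mathcal L_{\mathcal H}(\theta)\|^2.$$

Aggregators are measured by the criterion of Allouah et al. (2023a).

**Definition 2.1 ($(f,\kappa)$-robustness).** A map $F:(\mathbb R^d)^n\to\mathbb R^d$ is $(f,\kappa)$-robust when
$$\|F(x_1,\dots,x_n)-\overline x_I\|^2\le\frac{\kappa}{|I|}\sum_{i\in I}\|x_i-\overline x_I\|^2$$
for all inputs and every set $I$ of $n-f$ indices. Here $\overline x_I$ is the mean of $(x_i)_{i\in I}$.

**Analyses of robustness with momentum or compression.** We know of no proof of the RoSDHB guarantee other than the original one. Ruan et al. (2026) analyze robust momentum under Assumption 2, with noise that is independent across workers and has uniformly bounded variance. The noise of a shared mask has neither property. Gaucher et al. (2026) simplify Byzantine analyses by viewing the robust aggregate of exact local gradients as an inexact gradient oracle. Li et al. (2026) treat compression with a different, double-momentum algorithm. Yang et al. (2023) had earlier observed that sparsifying on common coordinates keeps honest messages close together.

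The closest antecedent of our argument is the adversary-free analysis of Yu et al. (2019), which descends along a shifted sequence and bounds the shifts after summing over time. Auxiliary sequences also appear in Byzantine settings. One is used for Nesterov momentum in the analysis of Byrd-NAFL (2025) and, as we recall, another in the analysis of buffered asynchronous momentum by Yang and Li (2020). Otsuka et al. (2026) use a different virtual iterate, namely the point reached in one step if the aggregate is replaced by the mean honest momentum.

## 3 A Short Analysis of Robust Sparsified Distributed Heavy-Ball

### 3.1 Description of RoSDHB

> **Algorithm 1: RoSDHB (Gupta et al., 2025)**
>
> **Input:** $\theta^0\in\mathbb R^d$, horizon $T\ge1$, learning rate $\gamma>0$, momentum coefficient $\beta\in[0,1)$, sparsity $k$ and aggregator $F$. All momenta start at $m_i^0=0$.
>
> **For** $t=1,\dots,T$:
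>
> 1. The server draws $\mathsf{mask}^t$ and broadcasts it with $\theta^{t-1}$.
> 2. Each honest worker $i$ returns the $k$ selected coordinates of $g_i^t:=\nabla\mathcal L_i(\theta^{t-1})$. Each Byzantine worker returns any $k$ numbers.
> 3. The server pads each reply with zeros and multiplies it by $\alpha$ to obtain $\tilde g_i^t$. Thus $\tilde g_i^t=Q^tg_i^t$ for $i\in\mathcal H$.
> 4. It sets $m_i^t=\beta m_i^{t-1}+(1-\beta)\tilde g_i^t$ for every $i$.
> 5. It sets $R^t=F(m_1^t,\dots,m_n^t)$ and $\theta^t=\theta^{t-1}-\gamma R^t$.
>
> **Output:** $\hat\theta$, drawn uniformly from $\theta^0,\dots,\theta^{T-1}$.

### 3.2 Analysis of RoSDHB

Theorem 1 of Gupta et al. (2025) states the following. Under Assumptions 1 and 2, if $F$ is $(f,\kappa)$-robust with $\kappa B^2\le\frac17$, if $\gamma\le\frac{k}{23200\,dL}$, and if $\beta=\sqrt{1-24\gamma L}$, then
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\frac{45\,\Delta}{\gamma T(1-\kappa B^2)}+\frac{216\,\kappa G^2}{1-\kappa B^2}. \tag{2}$$
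Appendix A proves a stronger statement.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and run Algorithm 1 with an $(f,\kappa)$-robust rule $F$, any $\gamma>0$ and any $\beta\in[0,1)$. Put*
$$\rho:=1+(1-\beta)(\alpha-1),\qquad \lambda:=\frac{\gamma L\beta}{1-\beta},\qquad \mu:=(1+2\gamma L)\rho .$$
*Then*
$$\bigl(1-2\alpha\gamma L-\lambda^2\rho-\mu\kappa B^2\bigr)\,\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\frac{2\Delta}{\gamma T}+\mu\kappa G^2. \tag{3}$$
*In particular, if $\kappa B^2\le\frac17$, $\gamma\le\frac{k}{24\,dL}$ and $\beta=\sqrt{1-24\gamma L}$, then*
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\frac{4\Delta}{\gamma T}+4\kappa G^2. \tag{4}$$

Every parameter choice allowed in (2) is allowed in (4), and $0<1-\kappa B^2\le1$. Hence (4) implies the theorem of Gupta et al. in full.

*Proof sketch.* Let $\overline m^t$ be the mean honest momentum. The point $z^t:=\theta^t-\frac{\gamma\beta}{1-\beta}\overline m^t$ satisfies
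$$z^t=z^{t-1}-\gamma\,Q^t\nabla\mathcal L_{\mathcal H}(\theta^{t-1})-\gamma\,(R^t-\overline m^t).$$
Smoothness gives descent along $z^t$, up to multiples of $\|\overline m^{t-1}\|^2$ and $\|R^t-\overline m^t\|^2$. Sparsifying a sequence and taking its moving average increases its summed second moment by a factor of at most $\rho$. Applied to the mean gradient, this bounds the first error. Applied to the centered local gradients, it bounds the second. ∎

Since (3) leaves $\beta$ free, the restriction $\kappa B^2\le\frac17$ can be relaxed.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $F$ be $(f,\kappa)$-robust with $\kappa B^2<1$. For $0<\eta<(1-\kappa B^2)/5$, take $\beta=1-\eta/\alpha$ and $\gamma=\eta^{3/2}/(2\alpha L)$. Then*
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\frac1{1-\kappa B^2-5\eta}\left(\frac{4\alpha L\Delta}{\eta^{3/2}\,T}+(1+3\eta)\,\kappa G^2\right).$$

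**On tightness.** As $\eta\to0$, the error floor in Corollary 1 tends to $\kappa G^2/(1-\kappa B^2)$, whatever the compression ratio. At $\kappa=f/(n-2f)$ this equals $fG^2/(n-(2+B^2)f)$. That is within a constant factor of the lower bound of Allouah et al. (2023b), which holds even without compression.

**How compression and robustness interact.** In (3), compression affects the terms containing $\kappa$ only through $\rho$. Without momentum, $\rho=\alpha$, so $\kappa$ is in effect multiplied by the compression ratio. Once $1-\beta\le1/\alpha$, we have $\rho\le2$. Keeping $\lambda$ small then calls for a learning rate of order $1/(\alpha L)$, which accounts for the rate $\alpha/T$.

**Comparison with the original proof.** Gupta et al. track the deviation $\delta^t=\overline m^t-\nabla\mathcal L_{\mathcal H}(\theta^{t-1})$ and the empirical variance $\Upsilon^t_{\mathcal H}$ of the honest momenta through
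$$V^t=\mathbb E\Bigl[2\mathcal L_{\mathcal H}(\theta^{t-1})+\tfrac1{8L}\|\delta^t\|^2+\tfrac{\kappa}{4L}\Upsilon_{\mathcal H}^{t-1}\Bigr].$$
Three parts of their argument are not needed here: the recursion for $\delta^t$ (their Lemma B.4), the balancing of coefficients in $V^{t+1}-V^t$, and the bound on $V^1$. The one-step computation in our Lemma A.1 is essentially the one they perform for $\Upsilon^t_{\mathcal H}$ in their Lemma B.2. We prove it for an arbitrary input sequence, and after the shift it is the only estimate on momentum that we use.

## 4 Concluding Remarks

The convergence of RoSDHB follows from one second-moment bound and one descent inequality. The proof uses only that $Q^t$ is linear, is common to the honest workers, and satisfies (1), where upper bounds on the second moments would suffice. It therefore also covers shared unbiased linear sketches. Independent masks and nonlinear quantizers do not commute with averaging over workers, and would produce additional noise terms.

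## Appendix A: Proofs

**Notation.** Sums over $t$ run from $1$ to $T$. We write
$$g^t:=\nabla\mathcal L_{\mathcal H}(\theta^{t-1})=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}g_i^t,\qquad \overline m^t:=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}m_i^t,\qquad \xi^t:=R^t-\overline m^t,$$
and $S:=\sum_t\mathbb E\|g^t\|^2=T\,\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2$. By induction on $t$, the two assumptions and Definition 2.1 give deterministic bounds on the honest gradients and momenta, on $R^t$ and on $\theta^t$. All expectations below are therefore finite.

The only outside fact we use is the standard consequence of Assumption 1 (Nesterov, 2018, Lemma 1.2.3):
$$\mathcal L_{\mathcal H}(x+v)\le\mathcal L_{\mathcal H}(x)+\langle\nabla\mathcal L_{\mathcal H}(x),v\rangle+\tfrac L2\|v\|^2\qquad\text{for all }x,v\in\mathbb R^d. \tag{5}$$

**Lemma A.1.** *For each $t$, let $x^t$ be a square-integrable random vector determined before $\mathsf{mask}^t$ is drawn. If $y^0=0$ and $y^t=\beta y^{t-1}+(1-\beta)Q^tx^t$, then*
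$$\sum_t\mathbb E\|y^t\|^2\le\rho\sum_t\mathbb E\|x^t\|^2 .$$

*Proof.* By (1) and the convexity of $\|\cdot\|^2$,
$$
\begin{aligned}
\mathbb E_t\|y^t\|^2&=\|\beta y^{t-1}+(1-\beta)x^t\|^2+(1-\beta)^2(\alpha-1)\|x^t\|^2\\
&\le\beta\|y^{t-1}\|^2+(1-\beta)\rho\,\|x^t\|^2 .
\end{aligned}
$$
Take expectations and sum over $t$. Since $y^0=0$, we have $\sum_t\mathbb E\|y^{t-1}\|^2\le\sum_t\mathbb E\|y^t\|^2$. Rearranging and dividing by $1-\beta$ gives the claim. ∎

**Proof of Theorem 1.**

*Step 1: the two errors.* All honest workers use the same linear map $Q^t$. The recursion of Lemma A.1 therefore holds for $(x^t,y^t)=(g^t,\overline m^t)$, and for $(x^t,y^t)=(g_i^t-g^t,\;m_i^t-\overline m^t)$ with any $i\in\mathcal H$. The first pair, together with $\overline m^0=0$, gives
$$\sum_t\mathbb E\|\overline m^{t-1}\|^2\le\rho S. \tag{6}$$
The other pairs, together with Definition 2.1 and Assumption 2, give
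$$\sum_t\mathbb E\|\xi^t\|^2\le\frac{\kappa}{|\mathcal H|}\sum_{i\in\mathcal H}\sum_t\mathbb E\|m_i^t-\overline m^t\|^2\le\kappa\rho\,(TG^2+B^2S). \tag{7}$$

*Step 2: the shift.* Define
$$z^t:=\theta^t-\frac{\gamma\beta}{1-\beta}\,\overline m^t,\qquad u^t:=\nabla\mathcal L_{\mathcal H}(z^{t-1}).$$
Then $z^0=\theta^0$, and Assumption 1 gives $\|u^t-g^t\|\le\lambda\|\overline m^{t-1}\|$. The recursion for $\overline m^t$ can be written as $\frac{\beta}{1-\beta}(\overline m^t-\overline m^{t-1})=Q^tg^t-\overline m^t$. Hence
$$z^t-z^{t-1}=-\gamma R^t-\gamma\,(Q^tg^t-\overline m^t)=-\gamma\,(Q^tg^t+\xi^t).$$

*Step 3: descent.* Both $u^t$ and $g^t$ are determined before $\mathsf{mask}^t$ is drawn, so (5) and (1) give
$$\frac2\gamma\,\mathbb E_t\bigl[\mathcal L_{\mathcal H}(z^t)-\mathcal L_{\mathcal H}(z^{t-1})\bigr]\le\mathbb E_t\Bigl[-2\langle u^t,g^t+\xi^t\rangle+\gamma L\,\|Q^tg^t+\xi^t\|^2\Bigr].$$
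However $\xi^t$ depends on the mask, we have
$$
\begin{aligned}
-2\langle u^t,g^t+\xi^t\rangle&=-\|g^t\|^2+\|u^t-g^t\|^2+\|\xi^t\|^2-\|u^t+\xi^t\|^2,\\
\mathbb E_t\|Q^tg^t+\xi^t\|^2&\le2\alpha\|g^t\|^2+2\,\mathbb E_t\|\xi^t\|^2 .
\end{aligned}
$$
Dropping the term $-\|u^t+\xi^t\|^2$ leaves
$$\frac2\gamma\,\mathbb E_t\bigl[\mathcal L_{\mathcal H}(z^t)-\mathcal L_{\mathcal H}(z^{t-1})\bigr]\le-(1-2\alpha\gamma L)\|g^t\|^2+\lambda^2\|\overline m^{t-1}\|^2+(1+2\gamma L)\,\mathbb E_t\|\xi^t\|^2 .$$
Take expectations and sum over $t$. The left side telescopes to at least $-2\Delta/\gamma$, so (6) and (7) yield
$$-\frac{2\Delta}{\gamma}\le-(1-2\alpha\gamma L)\,S+\lambda^2\rho\,S+\mu\kappa\,(TG^2+B^2S).$$
Rearranging and dividing by $T$ proves (3).

*Step 4: the constants.* Suppose that $\kappa B^2\le\frac17$, $\alpha\gamma L\le\frac1{24}$ and $(1-\beta)(1+\beta)=24\gamma L$. Then $12\gamma L\le1-\beta\le24\gamma L\le1/\alpha$. It follows that $\lambda\le\frac1{12}$, $\rho\le2$ and $\mu\le\frac{13}6$. The factor on the left of (3) is thus at least
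$$1-\frac1{12}-\frac1{72}-\frac{13}{42}=\frac{299}{504}>\frac{13}{24}.$$
Since $2\cdot\frac{24}{13}<4$ and $\frac{13}{6}\cdot\frac{24}{13}=4$, inequality (4) follows, and with it (2). ∎

**Proof of Corollary 1.** Here $\eta<1$, and the chosen parameters give
$$\rho\le1+\eta,\qquad 2\gamma L\le2\alpha\gamma L\le\eta,\qquad \lambda^2\le\eta/4 .$$
Hence $\lambda^2\rho\le\eta$ and $\mu\le(1+\eta)^2\le1+3\eta$. As $\kappa B^2<1$, the factor on the left of (3) is at least $1-\kappa B^2-5\eta>0$. Dividing by this quantity and substituting the value of $\gamma$ completes the proof. ∎
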